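\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{When Does SGD Seek Sharpness?\\ A Controllability Criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theory holds that SGD selects the minimum with the smallest gradient fluctuation. For linear networks it predicts that the sharpness diverges like $\sqrt\kappa$, where $\kappa$ is the condition number of the label noise. We analyze the dynamics of online SGD directly and show that this prediction fails for almost every teacher. For two-layer linear networks of any width with white inputs and a small learning rate, we prove that every trajectory eventually has sharpness $O(\kappa_V)$, where $\kappa_V\le\kappa$ measures the weakest noise along the principal axes of the clean labels. Typically $\kappa_V$ stays bounded as $\kappa\to\infty$, even if the noise degenerates to rank one. Noise can sharpen the network without bound if and only if the covariances of the clean labels and of the noise violate Kalman's controllability condition. Existing tests of the theory with an identity teacher lie in this exceptional case. The limiting dynamics is not a gradient flow of the fluctuation, and the proof rests on an explicit quartic Lyapunov function. For arbitrary depth and input covariance, and noise with two variance levels, we prove that the sharpness also saturates as long as the layers remain well conditioned.
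\end{abstract}

\section{Introduction}

Which minimum does stochastic gradient descent (SGD) choose when many fit the data equally well? The traditional answer is a flat one \cite{hochreiter,keskar}. For isotropic label noise this is a theorem: with a small learning rate, SGD drifts along the minima by gradient descent on the trace of the Hessian \cite{blanc,damian,lwa}. When a network has several outputs, however, the noise is seldom isotropic, and much less is known.

Xu, Beneventano, Chuang and Ziyin \cite{xu} proposed an answer for this case. They assume that SGD selects the minimum of least gradient fluctuation, an assumption they call the minimal fluctuation ansatz, and they compute the sharpness of that minimum for deep linear networks. For every teacher of full rank, the result grows at least like $\sqrt\kappa$, where $\kappa$ is the condition number of the noise covariance. Imbalanced noise would thus be a source of unlimited sharpening. They leave the analysis of the training dynamics as an open problem.

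We carry out this analysis for SGD with independently drawn samples and find a different law. The spectrum of the noise does not decide whether the sharpness diverges. What decides it is the position of the noise relative to the teacher. Our contributions are as follows.
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=15pt]
\item For two-layer linear networks with white inputs, of any width and dimension, we bound the long-run sharpness of SGD by a quantity $\kappa_V$ that is typically bounded as $\kappa\to\infty$ (Theorems~\ref{thm:main} and~\ref{thm:sgd}). The bound does not depend on the initialization.
\item In this model we determine exactly when noise can sharpen without bound:
\begin{enumerate}[noitemsep,topsep=0pt]
\item it can if and only if a principal axis of the clean labels becomes free of noise (Corollary~\ref{cor:iff});
\item for almost every teacher this does not happen, and the ansatz overestimates the sharpness by a factor of order $\sqrt\kappa$ (Corollary~\ref{cor:generic}).
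\end{enumerate}
\item For any depth and input covariance, with two-level noise, we prove saturation in a region of well-conditioned networks that contains the predicted solutions (Theorem~\ref{thm:deep}). When $\kappa$ is large compared with $\kappa_V$, no limiting trajectory converges to those solutions.
\end{enumerate}

\section{Imbalanced or aligned?}\label{sec:concept}

\paragraph{Two covariances.} The labels $y=Vx+\epsilon$ carry two covariance matrices. One is the noise covariance $\Sigma=\E[\epsilon\epsilon^T]$. The other is the second moment of the clean labels, $G=V\Sigma_xV^T$, where $\Sigma_x=\E[xx^T]$. The condition number $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$ is large as soon as some output direction is nearly noiseless. The quantity that we need looks only at the principal axes of $G$.

\begin{definition}\label{def:kappa}
The aligned condition number of the noise is
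\[
\kappa_V:=\frac{\lambda_{\max}(\Sigma)}{\min\{e^T\Sigma e:\ e\text{ is a unit eigenvector of }G\}}\in[1,\infty].
\]
\end{definition}

Always $\kappa_V\le\kappa$, with equality if $\Sigma$ and $G$ commute. Otherwise the two can be far apart. Let $G=\mathrm{diag}(1,4)$, and let $\Sigma$ be $\mathrm{diag}(1,\sigma^2)$, $\sigma\le1$, rotated by an angle $\varphi\in(0,\pi/4]$. Then $\kappa=\sigma^{-2}$, whereas $\kappa_V\le1/\sin^2\varphi$ for all $\sigma$.

\paragraph{Controllability.} The condition $\kappa_V<\infty$ says that no eigenvector of $G$ lies in $\ker\Sigma$. This is the Hautus form \cite{hautus} of Kalman's controllability condition \cite{kalman}, which asks that the columns of $\Sigma,G\Sigma,G^2\Sigma,\dots$ span the output space. Noise of rank one can satisfy it. Our results say that SGD passes the regularizing effect of the noise from the range of $\Sigma$ to the range of $G\Sigma$, and so on down this chain.

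\paragraph{The identity teacher is exceptional.} The linear-network experiments of \cite{xu} use $V=\Sigma_x=I$, as does the later study \cite{arditi}. Every vector is then an eigenvector of $G$, so $\kappa_V=\kappa$. These experiments cannot distinguish imbalance from alignment, and our results agree with them.

\section{The model and its dynamics}

\paragraph{Notation.} We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. The symbol $\asymp$ means equality up to constant factors, in the semidefinite order for matrices. The constants $c,C>0$ may change from line to line and never depend on $\Sigma$.

\subsection{Model and loss function}

We use the model of \cite{xu}. The network is $f_\theta(x)=W_D\cdots W_1x$ with $D\ge2$, and the loss is $\ell=\frac12|y-f_\theta(x)|^2$, where $y=Vx+\epsilon$. The teacher $V\in\R^{d_y\times d_x}$ has rank $d_y$, and all hidden widths are at least $d_y$. The input and the noise are independent and have finite moments of all orders, with $\E\epsilon=0$ and $\Sigma_x\succ0$. The noise covariance may be singular. Its scale affects only the speed of the limiting dynamics, so we normalize $\Tr\Sigma=1$.

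SGD with learning rate $\eta$ draws $b$ fresh independent samples at each step. This covers online training, as well as sampling with replacement from a finite set of inputs with injected label noise. We denote the iterates by $\theta_n$. The global minima of $\E\ell$ form the manifold $\M=\{W_D\cdots W_1=V\}$.

\subsection{Sharpness and fluctuation}

Let $F(\theta)=W_D\cdots W_1\Sigma_x^{1/2}$ and $\bar V=V\Sigma_x^{1/2}$, and let $J$ be the Jacobian of $F$. Put $A_k=W_D\cdots W_{k+1}$ and $B_k=W_{k-1}\cdots W_1$, with empty products equal to $I$. The tangent kernel $K=JJ^T$ and the noise operator $N$ act on $d_y\times d_x$ matrices by
\begin{equation}\label{eq:K}
K[z]=\sum_{k=1}^DA_kA_k^T\,z\,\Sigma_x^{1/2}B_k^TB_k\Sigma_x^{1/2},\qquad N[z]=\Sigma z .
\end{equation}
On $\M$ the matrix $A_1$ has full row rank, so $K\succ0$. The \emph{sharpness} is $T:=\Tr\E\nabla^2\ell=\Tr K$. The \emph{fluctuation} is $S:=\Tr(NK)$, which equals $\E|\nabla\ell|^2$ on $\M$.

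We recall the solutions predicted by the ansatz. Let $\Sigma\succ0$, and let $\Sigma^{1/2}\bar V=L\Delta R$ be a thin singular value decomposition. By \cite{thermo,xu}, the minimum of $S$ on $\M$ is attained at
\begin{equation}\label{eq:MF}
W_D=c_D\Sigma^{-1/2}L\Delta^{1/2}O_{D-1}^T,\qquad W_k=c_kO_kO_{k-1}^T,\qquad W_1=c_1O_1\Delta^{1/2}R\,\Sigma_x^{-1/2},
\end{equation}
where $1<k<D$, the $O_k$ have orthonormal columns, and the scalars $c_k$ are products of fixed powers of $\Tr\Delta$ and $\Tr\Sigma_x$. We call these the minimal-fluctuation solutions. Since $G\asymp I$ and the square root is operator monotone, $L\Delta L^T=(\Sigma^{1/2}G\Sigma^{1/2})^{1/2}\asymp\Sigma^{1/2}$. Hence $c_k\asymp1$ and $W_DW_D^T\asymp\Sigma^{-1/2}$, and the predicted sharpness is
\begin{equation}\label{eq:TMF}
T_{\rm MF}\asymp\sqrt\kappa .
\end{equation}

\subsection{The Slow Flow}

In place of the ansatz we use the limit of SGD itself. Where $K\succ0$, let $Z$ solve $KZ+ZK=N$, let $\zeta$ be a centered Gaussian matrix with covariance $Z$, and put $\rho=K\zeta$. Up to scale, $\rho$ is the stationary fluctuation of the network's prediction. For a fixed matrix $\xi$ write $H_\xi=\nabla^2\ip{\xi}{F}$, and let $\Pi_\M=I-J^TK^{-1}J$ be the tangent projection. The \emph{slow flow} on $\M$ is
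\begin{equation}\label{eq:flow}
\dot\theta=v(\theta):=-\Pi_\M\,\E[H_\rho J^T\zeta]=J^T\Lambda-\E[H_\rho J^T\zeta],
\end{equation}
where the multiplier $\Lambda\in\R^{d_y\times d_x}$ is determined by $Jv=0$.

\begin{lemma}[SGD follows the slow flow]\label{lem:limit}
Suppose that gradient flow on $\E\ell$, started at $\theta_0$, converges to $\theta(0)\in\M$. Let $\eta\to0$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item If the slow flow from $\theta(0)$ exists up to time $t>0$, then $\theta_{\lfloor bt/\eta^2\rfloor}\to\theta(t)$ in probability.
\item Let $\Phi\ge0$ be continuous with compact sublevel sets, and let $A\ge0$. Suppose that every solution $\vartheta$ of \eqref{eq:flow} satisfies $\Phi(\vartheta(t))\le\max\{A,\Phi(\vartheta(0))-t\}$ for all $t\ge0$. Then for each $m$, with probability tending to one,
\[
\Phi(\theta_n)\le A+1\qquad\text{whenever}\quad(2\Phi(\theta(0))+2)\,b\,\eta^{-2}\le n\le\eta^{-m}.
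\]
\end{enumerate}
\end{lemma}

Part (a) is the limit theorem of Katzenberger \cite{katzenberger} and Li, Wang and Arora \cite{lwa}, written for our model. Appendix~\ref{app:limit} gives a direct proof, which allows unbounded data and also yields the longer horizon in (b).

\subsection{Main Result}

For $D=2$, a \emph{steady state} is a point of $\M$ at which $W_2W_2^T$ and $W_1^TW_1$ are stationary under the slow flow. The hidden layer may still rotate there. A \emph{flattest minimum} is a minimizer of $T$ on $\M$.

\begin{theorem}\label{thm:main}
Let $D=2$ and $\Sigma_x=I$. There is a constant $C$, depending only on $V$, such that the following holds for every width and every noise covariance.
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Every solution of the slow flow exists for all $t\ge0$ and satisfies $T(\theta(t))\le C\,(T(\theta(0))+\kappa_V)$. Moreover,
\begin{equation}\label{eq:main}
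T(\theta(t))\le C\min\{\kappa_V,\sqrt\kappa\}\qquad\text{for all }t\ge C\,T(\theta(0))^2 .
\end{equation}
\item Every steady state satisfies $T\le C\sqrt{\kappa_V}$.
\item Let $\theta(0)$ be a flattest minimum. If $\kappa_V=\infty$, then $\liminf_{t\to\infty}T(\theta(t))/\sqrt t>0$. If $\Sigma\succ0$ commutes with $G$, then $T(\theta(t))\to T_{\rm MF}\asymp\sqrt{\kappa_V}$.
\end{enumerate}
\end{theorem}

Part (a) does not assume that the trajectory converges, and its waiting time does not depend on the noise. Part (c) shows that the exponent in (b) cannot be improved. The bound carries over to the discrete algorithm.

\begin{theorem}\label{thm:sgd}
Let $D=2$, $\Sigma_x=I$ and $\kappa_V<\infty$. Start SGD at any point from which gradient flow converges to some $\theta(0)\in\M$. For each $m$, with probability tending to one as $\eta\to0$,
\[
T(\theta_n)\le C\min\{\kappa_V,\sqrt\kappa\}\qquad\text{whenever}\quad C\,T(\theta(0))^2\,b\,\eta^{-2}\le n\le\eta^{-m},
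\]
where $C$ depends only on $V$.
\end{theorem}

Here is the idea of the proof. Put $P=W_2W_2^T$ and $Q=W_1^TW_1$. The size $|P|^2+|Q|^2$ is dissipated at a rate involving $\Tr(\Sigma P^2)$, so it controls $P$ only in the noisy directions. We subtract a small multiple of
\begin{equation}\label{eq:Psi1}
\Psi_1=|PV|^2-\ip{PV}{VQ}+|VQ|^2 .
\end{equation}
The multiplier $\Lambda$ can be eliminated exactly from $\dot\Psi_1$, and what remains supplies a second dissipative term, $|W_2^TVW_1^T|^2$. This term bounds the factor that is lost when control of $P$ is passed from $G^j\Sigma^{1/2}$ to $G^{j+1}\Sigma^{1/2}$. Kalman's condition then gives control of all of $P$.

\section{Insights}

In this section $D=2$ and $\Sigma_x=I$. The proofs are in the appendix.

\paragraph{Alignment as the Source of Unbounded Sharpness.}

\begin{corollary}\label{cor:iff}
Fix $V$, let $\mathcal F$ be any set of noise covariances of trace one, and start the slow flow at a flattest minimum. Then
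\[
\sup_{\Sigma\in\mathcal F}\ \sup_{t\ge0}T(\theta(t))<\infty\qquad\text{if and only if}\qquad\sup_{\Sigma\in\mathcal F}\kappa_V<\infty .
\]
In particular, for a single $\Sigma$, all trajectories are bounded if and only if $(G,\Sigma)$ is controllable.
\end{corollary}

\paragraph{Saturation for Almost Every Teacher.}

\begin{corollary}\label{cor:generic}
Let $\Sigma_0\ne0$ be any singular covariance, and let $\Sigma\propto\Sigma_0+\sigma^2I$ with $0<\sigma\le1$. For Lebesgue-almost every $V$ there is a constant $C_0=C_0(V,\Sigma_0)$ such that every trajectory satisfies $\limsup_{t\to\infty}T(\theta(t))\le C_0$ for all $\sigma$. In contrast, $T_{\rm MF}\asymp1/\sigma$.
\end{corollary}

Anisotropy can still raise the sharpness above its minimum, but only by a bounded factor. In nonlinear teacher--student experiments, \cite{xu} observe that the sharpness levels off at large $\kappa$, and they ascribe this to limited training time. Corollary~\ref{cor:generic} shows that in the linear model a ceiling persists at infinite time. We do not know whether this explains those experiments.

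\paragraph{The Mechanism.} The following picture is informal and is not used in the proofs. Take one noisy and one clean output. A sharp solution computes the clean output through a hidden unit with tiny incoming weights and a huge outgoing weight. The noise slightly shrinks the prediction of the other output and leaves a persistent residual there. If the two targets are correlated, the unit helps to fit this residual, so training grows a connection from the unit to the noisy output. Noise then flows back through this connection and rebalances the unit.

Minimizing the fluctuation would suppress the connection. SGD barely does so, because the incoming weights of a sharp unit relax too quickly to stay correlated with the noisy prediction. The connection fails to grow only when the two targets are uncorrelated, that is, when the clean direction is an eigenvector of $G$.

\paragraph{Consistency with Noise Balance.} The slow flow obeys the balance law of \cite{noether},
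\[
\tfrac{d}{dt}(W_2^TW_2-W_1W_1^T)=W_1W_1^T-d_xW_2^T\Sigma W_2 ,
\]
and the solutions \eqref{eq:MF} make the right side vanish. At a steady state, however, the matrix $W_2^TW_2-W_1W_1^T$ need only be constant up to a rotation of the hidden layer. The right side therefore need not vanish.

\paragraph{The Effect Survives in High Dimension.} The constant in Theorem~\ref{thm:main} depends on the dimension and on the gaps between the eigenvalues of $G$. For the bulk of the Hessian spectrum, both dependences can be removed.

\begin{corollary}\label{cor:bulk}
Let $d_x=d_y=d$ and $\|V\|=1$. Put $a=\sqrt{d\|\Sigma\|}$ and
\[
\delta^2=\min_{|u|=1,\ g\in\R}\big(|(G-g)u|^2+d\,u^T\Sigma u\big).
\]
Along every trajectory, the $d^2$ nonzero Hessian eigenvalues $\lambda_i$ satisfy
\[
\limsup_{t\to\infty}\frac1t\int_0^t\frac1{d^2}\sum_i\log^2(1+\lambda_i(s))\,ds\le4+\frac{48a}{\delta^2}.
\]
Suppose that half of the outputs have $\kappa$ times the noise variance of the others, with $\Sigma$ diagonal, and that $G$ has evenly spaced eigenvalues in $[\frac12,1]$ and Haar-random eigenvectors. Then with probability tending to one as $d\to\infty$, the right side is at most an absolute constant for all $\kappa\ge1$.
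\end{corollary}

In this example the ansatz predicts that half of these eigenvalues are of order $\sqrt\kappa$.

\section{General Theory}\label{sec:general}

We now allow any depth and any $\Sigma_x$. The first step is to isolate the force that the ansatz leaves out. The computation applies to any smooth map $F$.

\begin{proposition}\label{prop:split}
Fix $\theta\in\M$. Let $F_i$ and $N_{ij}$ be the components of $F$ and $N$ in an orthonormal eigenbasis of $K(\theta)$, with eigenvalues $\lambda_i$. Then
\begin{equation}\label{eq:split}
v=J^T\Lambda-\tfrac14\nabla S-\omega,\qquad
\omega=\frac12\sum_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,N_{ij}\,\big(\nabla^2F_i\nabla F_j-\nabla^2F_j\nabla F_i\big).
\end{equation}
In particular, $\dot S=-4|v|^2-4\ip{\omega}{v}$.
\end{proposition}

\begin{proof}
We have $\E[H_\rho J^T\zeta]=\sum_{i,j}(KZ)_{ij}\nabla^2F_i\nabla F_j$, where
\[
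(KZ)_{ij}=\frac{\lambda_iN_{ij}}{\lambda_i+\lambda_j}=\frac{N_{ij}}2\Big(1+\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big).
\]
Also $\nabla S=2\sum_{i,j}N_{ij}\nabla^2F_i\nabla F_j$. This proves \eqref{eq:split}. The last claim follows by pairing \eqref{eq:split} with $v$ and using $Jv=0$.
\end{proof}

Thus SGD descends the fluctuation wherever $K$ and $N$ commute. Elsewhere it feels an additional force made of Lie brackets of output gradients. This force has the same order in $\eta$ as $\nabla S$, so a smaller learning rate does not remove it.

We say that the noise is \emph{two-level} if $\Sigma$ has exactly two distinct eigenvalues, and we let $m$ be the multiplicity of the smaller one. Every anisotropic noise on two outputs is two-level. Let $P=W_DW_D^T$ have eigenvalues $p_1\ge p_2\ge\cdots$. For $\gamma\ge1$ define the well-conditioned region
\[
\mathcal R_\gamma=\Big\{\theta\in\M:\ \max_{k<D}\|W_k\|\le\gamma,\quad A_1A_1^T\succeq P/\gamma,\quad S\le\gamma,\quad p_1\le\gamma p_m\Big\}.
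\]
These conditions alone do not bound the sharpness uniformly in $\Sigma$. Indeed, by \eqref{eq:MF} there is a $\gamma_0$, independent of $\Sigma$, such that $\mathcal R_{\gamma_0}$ contains the minimal-fluctuation solutions.

\begin{theorem}\label{thm:deep}
Fix the architecture, $V$, $\Sigma_x$ and $\gamma$. There is a constant $C$ such that, for every two-level noise, every trajectory of the slow flow that eventually stays in $\mathcal R_\gamma$ satisfies
\[
\limsup_{t\to\infty}T(\theta(t))\le C\kappa_V^2 .
\]
\end{theorem}

A trajectory converging to the set of solutions \eqref{eq:MF} would eventually stay in $\mathcal R_{2\gamma_0}$. By \eqref{eq:TMF}, no such trajectory exists once $\kappa/\kappa_V^4$ is large enough, whatever the depth.

\section{Related Works}

\paragraph{Limiting dynamics of SGD.} The slow drift caused by label noise was identified in \cite{blanc,damian} and derived for general noise in \cite{lwa}, following \cite{katzenberger}. The works \cite{damian,lwa} also give an example, with specially designed noise, in which the drift cycles and minimizes no fixed regularizer. Global analyses of the drift exist for diagonal networks \cite{lwa}, certain two-layer networks \cite{gatmiry} and matrix sensing \cite{stephanovitch}. They concern isotropic label noise and rely on the resulting gradient structure.

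\paragraph{Minimal fluctuation and linear networks.} The modified loss behind the ansatz was derived in \cite{smith} for an epoch of shuffled data. It is applied to linear networks in \cite{thermo,xu,arditi}, and \cite{noether} reaches the same two-layer solution through symmetry. Our results are consistent with the calculation of the minimizers in these works. They show that the minimizers need not describe online SGD, even up to constant factors.

\paragraph{Circulation and degenerate dissipation.} It is known that noise whose covariance does not commute with the Hessian drives probability currents around a minimum \cite{kwon,chaudhari,junli}. The force $\omega$ is the effect of such a current on the flat directions. Correcting an energy by a cross term in order to recover missing dissipation is the central device of hypocoercivity \cite{villani}, and the eigenvector condition in Definition~\ref{def:kappa} parallels that of Shizuta and Kawashima \cite{shizuta}. We borrow this strategy. To our knowledge, the function \eqref{eq:Psi1} and the link between controllability and the sharpness of SGD are new.

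\section{Conclusion}

In two-layer linear networks with white inputs, label noise can drive online SGD to unbounded sharpness exactly when it misses a principal axis of the clean labels. For almost every teacher, noise in a single output direction is enough to bring the sharpness below a level that does not depend on the initialization.

Several questions remain. Theorem~\ref{thm:deep} is conditional, since we have not shown that deep trajectories stay well conditioned. For two layers, we have not proved convergence to a steady state or closed the gap between $\kappa_V$ and $\sqrt{\kappa_V}$ for general trajectories. Our lower bounds concern trajectories started at a flattest minimum. Finally, the analysis assumes independent samples and a small learning rate, so it covers neither reshuffling nor the edge of stability \cite{cohen,andreyev}.

\appendix
\section{Theory}

We use two elementary facts. The first follows from $N=KZ+ZK$. If a random matrix $\xi$ has second moment $N$, then for every bilinear map $g$,
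\begin{equation}\label{eq:bilinear}
\E\,g(\xi,\xi)=\E[g(\rho,\zeta)+g(\zeta,\rho)].
\end{equation}
The second is a quantitative form of the Hautus test.

\begin{lemma}\label{lem:kalman}
The matrix $\mathcal C=\sum_{j=0}^{d_y-1}G^j\Sigma G^j$ satisfies $\lambda_{\min}(\mathcal C)\ge c/\kappa_V$, where $c>0$ depends only on $G$.
\end{lemma}

\begin{proof}
Each eigenprojection $\Pi_i$ of $G$ is a polynomial in $G$ of degree less than $d_y$. Hence $|\Sigma^{1/2}\Pi_iu|^2\le C\,u^T\mathcal Cu$ for all $u$. Since $\lambda_{\max}(\Sigma)\ge1/d_y$, Definition~\ref{def:kappa} gives $|\Sigma^{1/2}\Pi_iu|^2\ge|\Pi_iu|^2/(d_y\kappa_V)$. Sum over $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $r=F-\bar V$ and $r_n=r(\theta_n)$, and let $\E_n$ denote expectation given the first $n$ steps. The update is $\theta_{n+1}=\theta_n-\eta J^T\xi_n$, where $\xi_n$ is the batch average of $(r_n\bar x-\epsilon)\bar x^T$ and $\bar x=\Sigma_x^{-1/2}x$. Thus
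\begin{equation}\label{eq:xi}
\E_n\xi_n=r_n,\qquad\E_n[\xi_n\otimes\xi_n]=N/b+O(|r_n|^2).
\end{equation}
All conditional moments of $\xi_n$ are bounded while $\theta_n$ stays in a compact set. In this proof, constants may depend on that set and on the moments of the data.

\medskip\noindent\emph{Step 1: A corrected projection.}
We use a perturbed test function, a standard device of stochastic approximation \cite{kushner}. Where $K\succ0$, put $z=K^{-1}r$. For a fixed matrix $\xi$, let $\partial_\xi$ be the derivative along the vector field $J^T\xi$. Then
\[
\partial_\xi z=\xi-K^{-1}(\partial_\xi K)z,\qquad(\partial_\xi K)z=\nabla^2F[J^T\xi,J^Tz]+JH_zJ^T\xi .
\]
It follows that $\partial_\xi(\theta-J^Tz)=g(\xi,z)$, where $g$ is the bilinear map
\[
g(\xi,\xi')=-\Pi_\M H_{\xi'}J^T\xi+J^TK^{-1}\nabla^2F[J^T\xi,J^T\xi'].
\]
Let $q$ be the symmetric bilinear map with $2q(K\xi,\xi)=-g(K\xi,\xi)$ for all $\xi$. In each coordinate this is a Lyapunov equation, so $q$ exists, is unique, and is smooth in $\theta$. Define $\pi(\theta)=\theta-J^Tz+q(z,z)$. Then
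\begin{equation}\label{eq:dpi}
\partial_\xi\pi=g(\xi,z)+2q(\xi,z)+O(|\xi||z|^2),
\end{equation}
where the remainder is quadratic in $z$ with smooth coefficients. In particular $\partial_\xi\pi=O(|\xi||r|)$, and for $\xi=r=Kz$ we get $\partial_\xi\pi=O(|r|^3)$.

Apply $\partial_\xi$ to \eqref{eq:dpi} at a point of $\M$, where the Jacobian of $\pi$ is $\Pi_\M$. This gives
\[
\nabla^2\pi[J^T\xi,J^T\xi]=g(\xi,\xi)+2q(\xi,\xi)-\Pi_\M H_\xi J^T\xi .
\]
Let $\xi$ have second moment $N$. By \eqref{eq:bilinear} and the identity $2q(\rho,\zeta)=-g(\rho,\zeta)$,
\begin{equation}\label{eq:d2pi}
\E\,\nabla^2\pi[J^T\xi,J^T\xi]=\E[g(\zeta,\rho)-g(\rho,\zeta)]-\Pi_\M\E[H_\rho J^T\zeta+H_\zeta J^T\rho]=2v .
\end{equation}
Near $\M$, the two ends of \eqref{eq:d2pi} therefore differ by $O(|r|)$.

\medskip\noindent\emph{Step 2: The iterates stay near $\M$.}
For each fixed $s$, the iterate $\theta_{\lfloor s/\eta\rfloor}$ converges in probability to the gradient flow at time $s$, by the classical ODE approximation \cite{kushner}. Let $s\to\infty$ slowly with $\eta$ and discard these $o(\eta^{-2})$ initial steps. We may then assume that $\theta_0\to\theta(0)$ in probability, and we condition on $\theta_0$.

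Let $\mathcal K\subset\M$ be a compact set containing $\theta(0)$. Let $\mathcal U$ be a compact neighborhood of $\mathcal K$ in parameter space on which $K\succ0$, and let $\tau$ be the first $n$ with $\theta_n\notin\mathcal U$. For $n<\tau$ we have $r_{n+1}-r_n=-\eta K\xi_n+O(\eta^2)$ in every conditional $L^p$ norm. For an integer $p\ge1$, Taylor's formula and Young's inequality give
\begin{align}
\E_n|r_{n+1}|^{2p}&\le|r_n|^{2p}-2p\eta|r_n|^{2p-2}\ip{r_n}{Kr_n}+C\eta^2|r_n|^{2p-2}+C\eta^{2p}\notag\\
&\le(1-c\eta)|r_n|^{2p}+C\eta^{p+1}.\label{eq:moment}
\end{align}
Iterating, we find for every $p$, with constants depending on $p$, that
\begin{equation}\label{eq:Lp}
\big\||r_n|\mathbf 1_{n\le\tau}\big\|_{L^p}\le C\big(e^{-c\eta n}|r_0|+\eta^{1/2}\big).
\end{equation}
Fix $\varepsilon>0$ and $m>2$. By \eqref{eq:moment} and optional stopping, the probability that $|r_n|>\varepsilon$ for some $n\le\min\{\tau,\eta^{-m}\}$ is at most $(|r_0|^{2p}+C\eta^{p+1-m})/\varepsilon^{2p}$. This tends to zero for large $p$. By Markov's inequality and a union bound, so does the probability that one of these steps has length greater than $\varepsilon$.

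\medskip\noindent\emph{Step 3: Tracking.}
Cut off $\pi$ smoothly outside a neighborhood of $\mathcal U$, so that its derivatives are bounded. By Taylor's formula and \eqref{eq:xi}--\eqref{eq:d2pi}, for $n<\tau$,
\[
\pi(\theta_{n+1})-\pi(\theta_n)=\frac{\eta^2}{b}v(\theta_n)+X_n+X_n' .
\]
Here $X_n$ is a martingale difference with conditional $L^p$ norm $O(\eta|r_n|+\eta^2)$, and $X_n'=O(\eta|r_n|^3+\eta^2|r_n|+\eta^3)$.

Divide the steps into windows of length $\lceil b/\eta^2\rceil$. By \eqref{eq:Lp} and the Burkholder--Davis--Gundy inequality, the largest partial sum of $(X_n+X_n')\mathbf 1_{n<\tau}$ in the window beginning at step $n_0$ has $L^p$ norm $O(\eta^{1/2}+e^{-c\eta n_0}|r_0|)$. Take $p$ large and use a union bound. With probability tending to one, these partial sums are at most $\varepsilon$ in all windows up to step $\eta^{-m}$.

We work on this event and on the good events of Step 2, with $\varepsilon$ small. Recall that $\pi(\theta)=\theta+O(|r|)$ and that $v$ is Lipschitz on $\mathcal U$. Suppose a window begins within $O(\varepsilon)$ of a point $\vartheta\in\mathcal K$. By Gr\"onwall's inequality, the iterates in that window stay within $O(\varepsilon)$ of the slow flow from $\vartheta$, as long as this flow is in $\mathcal K$, up to and including step $\tau$. In particular they do not leave $\mathcal U$ during this time. Part (a) follows by taking $\mathcal K=\theta([0,t])$ and using finitely many windows.

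For (b), take $\mathcal K=\{\theta\in\M:\Phi(\theta)\le\max\{A,\Phi(\theta(0))\}+1\}$, which is forward invariant. Let $\vartheta_0=\theta(0)$. For $j\ge1$, let $\vartheta_j$ be a point of $\M$ nearest to the first iterate of window $j$. It lies at distance $O(|r|)=O(\varepsilon)$ from that iterate, with a constant independent of $j$. For small $\varepsilon$, tracking and uniform continuity give
\[
\Phi(\vartheta_{j+1})\le\max\{A,\Phi(\vartheta_j)-1\}+\tfrac12 .
\]
By induction, all $\vartheta_j$ lie in $\mathcal K$, and $\Phi(\vartheta_j)\le A+\frac12$ for $j\ge2\Phi(\theta(0))$. Throughout those windows $\Phi(\theta_n)\le A+1$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sgd}}

Write $U=W_2$, $W=W_1$, $P=UU^T\succ0$ and $Q=W^TW$. Then $K[z]=Pz+zQ$ and $T=d_x\Tr P+d_y\Tr Q$.

\medskip\noindent\emph{Step 1: Closed equations.}
In the coordinates $(U,W)$ we have $J^T\zeta=(\zeta W^T,U^T\zeta)$ and $H_\rho J^T\zeta=(\rho\zeta^TU,\,W\zeta^T\rho)$. Use orthonormal eigenbases of $P$ and $Q$, with eigenvalues $p_i$ and $q_l$. Then $\rho_{il}=(p_i+q_l)\zeta_{il}$, and the equation for $Z$ reads
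\[
\E[\zeta_{il}\zeta_{jl'}]=\frac{\Sigma_{ij}\,\mathbf 1_{l=l'}}{p_i+p_j+2q_l}.
\]
Hence $\E[\zeta^T\rho]=\frac12(\Tr\Sigma)I=\frac12I$, and $M:=\E[\rho\zeta^T]$ satisfies
\begin{equation}\label{eq:M}
M_{ij}=\Sigma_{ij}\sum_{l=1}^{d_x}\frac{p_i+q_l}{p_i+p_j+2q_l},\qquad M+M^T=d_x\Sigma .
\end{equation}
The slow flow is therefore
\begin{equation}\label{eq:UW}
\dot U=\Lambda W^T-MU,\qquad\dot W=U^T\Lambda-\tfrac12W,\qquad P\Lambda+\Lambda Q=(M+\tfrac12I)V,
\end{equation}
where the last equation expresses $\frac d{dt}(UW)=0$. With $Y:=MP+PM^T$ we obtain a closed system that does not involve the width:
\begin{equation}\label{eq:PQ}
\dot P=\Lambda V^T+V\Lambda^T-Y,\qquad\dot Q=\Lambda^TV+V^T\Lambda-Q .
\end{equation}
The system is unchanged when $P$, $Q$ and $V$ are multiplied by the same positive number. We may thus assume that $\|V\|=1$. Set
\[
a=\sqrt{d_x\|\Sigma\|},\qquad\alpha=d_x\Tr(\Sigma P^2),\qquad\beta=|Q|^2,\qquad\mu=\ip{PV}{VQ}=|U^TVW^T|^2 .
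\]
Since $\Tr\Sigma=1$ and $d_y\le d_x$, we have $1\le a\le\sqrt{d_x}$. Also $|P\Sigma|\le a\sqrt\alpha/d_x$ and $\Tr Q\le\sqrt{d_x\beta}$.

\medskip\noindent\emph{Step 2: Two estimates for $Y$.}
By \eqref{eq:M},
\begin{equation}\label{eq:Y}
Y_{ij}=\Sigma_{ij}\sum_l\frac{2p_ip_j+q_l(p_i+p_j)}{p_i+p_j+2q_l}.
\end{equation}
Each summand lies between $0$ and $(p_i+p_j)/2$. Therefore
\begin{equation}\label{eq:Y1}
|Y|\le d_x|P\Sigma|\le a\sqrt\alpha .
\end{equation}
Multiplying \eqref{eq:Y} by $p_i+p_j$ gives
\[
PY+YP=2d_xP\Sigma P+Y',\qquad Y'_{ij}=\Sigma_{ij}\sum_l\frac{q_l(p_i-p_j)^2}{p_i+p_j+2q_l}.
\]
Here $|Y'_{ij}|\le|\Sigma_{ij}|\,|p_i-p_j|\Tr Q$ and $(p_i-p_j)^2\le p_i^2+p_j^2$. Hence $|Y'|\le\sqrt2\,|P\Sigma|\Tr Q\le a\sqrt{2\alpha\beta/d_x}$. Since $0\preceq G\preceq I$ and $|G|\le\sqrt{d_x}$,
\begin{equation}\label{eq:Y2}
\ip{G}{PY+YP}\le2\alpha+a\sqrt{2\alpha\beta}.
\end{equation}

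\medskip\noindent\emph{Step 3: Eliminating the multiplier.}
Let $\Psi(P,Q)$ have symmetric partial gradients $X$ and $X'$. By \eqref{eq:PQ},
\[
\dot\Psi=2\ip{XV+VX'}{\Lambda}-\ip XY-\ip{X'}Q .
\]
The operator $K$ is self-adjoint, so \eqref{eq:M} and \eqref{eq:UW} give
\[
2\ip{K[G^jV]}{\Lambda}=2\ip{G^jV}{(M+\tfrac12I)V}=\Tr[(d_x\Sigma+I)G^{j+1}]\in[0,2d_x].
\]
For $\Psi_0=|P|^2+|Q|^2$ we have $XV+VX'=2K[V]$ and $\ip PY=\alpha$. Thus
\begin{equation}\label{eq:Psi0dot}
\dot\Psi_0\le4d_x-2(\alpha+\beta).
\end{equation}
The function $\Psi_0$ has compact sublevel sets in $(U,W)$, so solutions exist for all $t\ge0$.

For the function $\Psi_1$ of \eqref{eq:Psi1}, the gradients are
\[
X=GP+PG-VQV^T,\qquad X'=V^TVQ+QV^TV-V^TPV .
\]
In $XV+VX'$ the terms $GPV$ cancel, and so do the terms $VQV^TV$. What remains is $PGV+GVQ=K[GV]$. Consequently
\[
\dot\Psi_1=\Tr[(d_x\Sigma+I)G^2]-\ip G{PY+YP}+\ip{VQV^T}Y-2|VQ|^2+\mu .
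\]
By \eqref{eq:Y1}, \eqref{eq:Y2} and $a\ge1$,
\[
\dot\Psi_1\ge\mu-2\alpha-2\beta-(1+\sqrt2)\,a\sqrt{\alpha\beta}\ge\mu-4a(\alpha+\beta).
\]
Define $\Phi=3a\Psi_0-\Psi_1$. Since $0\le\mu\le|PV||VQ|$, we have $0\le\Psi_1\le\Psi_0$. Together with \eqref{eq:Psi0dot}, this gives
\begin{equation}\label{eq:lyap}
2a\Psi_0\le\Phi\le3a\Psi_0,\qquad\dot\Phi\le12ad_x-2a(\alpha+\beta)-\mu .
\end{equation}

\medskip\noindent\emph{Step 4: Proof of part (a) and of Theorem~\ref{thm:sgd}.}
We may assume $\kappa_V<\infty$. Consider a point of $\M$ at which $\dot\Phi>-2ad_x$. By \eqref{eq:lyap}, $\alpha+\beta<7d_x$ and $\mu<14ad_x$ there. Hence $\Tr(\Sigma P^2)\le7$, and $\Tr(\Sigma P)\le\sqrt7$ by the Cauchy--Schwarz inequality. The first of these bounds gives $|P|^2\le7d_y\kappa$.

On $\M$ we have $G=VW^TU^T$, and so
\[
U^TG=(U^TVW^T)\,U^T .
\]
Applying this identity $j$ times yields
\[
\Tr(PG^j\Sigma G^j)=\big|(U^TVW^T)^j\,U^T\Sigma^{1/2}\big|^2\le\mu^j\Tr(\Sigma P)\le\sqrt7\,(14ad_x)^j .
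\]
Sum over $j<d_y$ and apply Lemma~\ref{lem:kalman}. This gives $\Tr P\le C\kappa_V$. At the point considered we therefore have $\Phi\le A:=C\min\{\kappa_V^2,\kappa\}$.

We have shown that $\dot\Phi\le-2ad_x\le-1$ wherever $\Phi>A$. Every solution thus satisfies
\begin{equation}\label{eq:absorb}
\Phi(\theta(t))\le\max\{A,\ \Phi(\theta(0))-t\}.
\end{equation}
On all of parameter space $\Phi\asymp\Psi_0\asymp T^2$, with constants depending only on $d_x$ and $d_y$. This proves (a). Theorem~\ref{thm:sgd} follows from \eqref{eq:absorb} and Lemma~\ref{lem:limit}(b). The additive constants in that lemma are absorbed because $\kappa_V\ge1$ and $T\ge|U|^2+|W|^2\ge2\|V\|$ on $\M$.

\medskip\noindent\emph{Step 5: Proof of part (b).}
Here $O(1)$ denotes a bound depending only on $V$. At a steady state, \eqref{eq:Psi0dot} gives $Q=O(1)$ and $P\Sigma^{1/2}=O(1)$. From $G=UWW^TU^T\preceq\|Q\|P$ we get $P^{-1}=O(1)$. By \eqref{eq:M}, $M=O(1)$. The last equation in \eqref{eq:UW} then gives $\Lambda=O(1)$ and $P\Lambda=O(1)$. By \eqref{eq:Y},
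\[
|p_iY_{ij}|\le|\Sigma_{ij}|\,(2d_xp_ip_j+p_i\Tr Q),
\]
so $PY=O(1)$. The equation $\dot P=0$ now yields
\begin{equation}\label{eq:PVL}
PV\Lambda^T=PY-P\Lambda V^T=O(1).
\end{equation}

Write \eqref{eq:UW} as $\dot\Theta=\mathcal A\Theta$, where
\[
\Theta=\begin{pmatrix}U\\W^T\end{pmatrix},\qquad\mathcal A=\begin{pmatrix}-M&\Lambda\\\Lambda^T&-\frac12I\end{pmatrix}=O(1).
\]
The blocks of $\Gamma=\Theta\Theta^T$ are $P$, $V$, $V^T$ and $Q$. They are all stationary, so $\mathcal A\Gamma+\Gamma\mathcal A^T=0$. It follows that $\mathcal A$ preserves the range of $\Gamma$, which is the range of $\Theta$. On this range $\mathcal A$ is antisymmetric for the inner product defined by the pseudoinverse of $\Gamma$, so its eigenvalues there are purely imaginary.

The restriction of $\frac12I+\mathcal A$ to this range thus has norm $O(1)$ and determinant of modulus at least $2^{-d_x-d_y}$. Its inverse $\mathcal I$, extended by zero on the orthogonal complement, is therefore $O(1)$. The lower block of the identity $\Theta=(\frac12I+\mathcal A)\mathcal I\Theta$ reads $W^T=(\Lambda^T,\,0)\,\mathcal I\Theta$. With \eqref{eq:PVL} this gives
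\[
PGP^{-1}=PVW^TU^TP^{-1}=(PV\Lambda^T,\,0)\ \mathcal I\begin{pmatrix}I\\V^TP^{-1}\end{pmatrix}=O(1).
\]
Hence $PG^j\Sigma^{1/2}=(PGP^{-1})^jP\Sigma^{1/2}=O(1)$ for $j<d_y$, that is, $\Tr(P^2\mathcal C)=O(1)$. Lemma~\ref{lem:kalman} gives $|P|^2\le C\kappa_V$, which proves (b).

\medskip\noindent\emph{Step 6: Proof of part (c).}
A flattest minimum minimizes $d_x|U|^2+d_y|W|^2$ over the rescalings $(UX,X^{-1}W)$. Hence $d_xU^TU=d_yWW^T$, which gives
\[
P(0)=\sqrt{d_y/d_x}\;G^{1/2},\qquad Q(0)=\sqrt{d_x/d_y}\;(V^TV)^{1/2}.
\]
Let $e$ be a unit vector with $Ge=s^2e$ and $\Sigma e=\sigma^2e$, where $s>0$ and $\sigma\ge0$. Put $w=V^Te/s$. The pair of reflections $I-2ee^T$ and $I-2ww^T$, acting on outputs and inputs, preserves $V$, $\Sigma$, $P(0)$ and $Q(0)$. By uniqueness for \eqref{eq:PQ}, it preserves $P(t)$ and $Q(t)$. Thus $Pe=pe$ and $Qw=qw$ for all $t$, with scalar functions $p$ and $q$.

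From \eqref{eq:M}--\eqref{eq:PQ} we obtain
\[
\dot p=\frac{s^2(1+d_x\sigma^2)}{p+q}-d_x\sigma^2p,\qquad\dot q=\frac{s^2(1+d_x\sigma^2)}{p+q}-q .
\]
Therefore $\frac d{dt}(pq)=(1+d_x\sigma^2)(s^2-pq)$. Since $pq=s^2$ at time zero, this holds for all $t$. Subtracting the two equations gives
\[
\Big(1+\frac{s^2}{p^2}\Big)\dot p=\frac{s^2}p-d_x\sigma^2p .
\]
If $\kappa_V=\infty$, there is such a vector $e$ with $\sigma=0$. Then $T\ge p\sim s\sqrt{2t}$.

If $\Sigma\succ0$ commutes with $G$, apply the computation to each vector of a common eigenbasis. We find $p_i\to s_i/(\sqrt{d_x}\,\sigma_i)$ and $q_i\to\sqrt{d_x}\,s_i\sigma_i$. For $w\in\ker V$ we have $w^T\dot Qw=-w^TQw$, so $Q$ continues to vanish on $\ker V$. Hence
\[
T\to\sqrt{d_x}\sum_i\Big(\frac{s_i}{\sigma_i}+d_ys_i\sigma_i\Big).
\]
This is the value of $T_{\rm MF}$ given by \cite[Theorem~1]{xu} in this case, and $\kappa=\kappa_V$. \qed

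\subsection{Proof of Corollary~\ref{cor:iff}}

If $\kappa_V$ is bounded on $\mathcal F$, apply Theorem~\ref{thm:main}(a). Otherwise choose $\Sigma_j\in\mathcal F$ and unit eigenvectors $e_j$ of $G$ with $e_j^T\Sigma_je_j\to0$. Along a subsequence, $\Sigma_j\to\Sigma_\infty$ and $e_j\to e$, where $e$ is an eigenvector of $G$ and $\Sigma_\infty e=0$. By Theorem~\ref{thm:main}(c), the sharpness under $\Sigma_\infty$ exceeds any given level at some finite time. The vector field $v$ is linear in $\Sigma$. By continuous dependence, the same level is exceeded under $\Sigma_j$ for all large $j$. The statement for a single $\Sigma$ follows directly from parts (a) and (c). \qed

\subsection{Proof of Corollary~\ref{cor:generic}}

Form the matrix $\mathcal C$ of Lemma~\ref{lem:kalman} with $\Sigma_0$ in place of $\Sigma$. Its determinant is a polynomial in $V$. Since $\Sigma_0\neq0$, some $G\succ0$ has distinct eigenvalues and no eigenvector in $\ker\Sigma_0$. By Lemma~\ref{lem:kalman}, the polynomial is then not identically zero, so it is nonzero for almost every $V$.

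An eigenvector of $G$ in $\ker\Sigma_0$ would lie in $\ker\mathcal C$. Hence $\kappa_V(\Sigma_0)<\infty$ for almost every $V$. Adding $\sigma^2I$ adds $\sigma^2$ to both the numerator and the denominator in Definition~\ref{def:kappa}, so $\kappa_V(\Sigma)\le\kappa_V(\Sigma_0)$. Now apply \eqref{eq:main} and \eqref{eq:TMF}. \qed

\subsection{Proof of Corollary~\ref{cor:bulk}}

Let $X=\log(I+P)$, and let $Ge_i=g_ie_i$ for an orthonormal basis $(e_i)$. Apply the definition of $\delta$ to the vectors $Xe_i$, with $g=g_i$, and sum over $i$. This gives
\[
\delta^2|X|^2\le|GX-XG|^2+d\Tr(\Sigma X^2).
\]
The last term is at most $\alpha$. In an eigenbasis of $P$,
\[
|GX-XG|^2=\sum_{i,j}G_{ij}^2\log^2\frac{1+p_i}{1+p_j}\le\sum_{i,j}G_{ij}^2\Big(\frac{p_i}{p_j}+\frac{p_j}{p_i}\Big)=2\Tr(GPGP^{-1})\le2\mu .
\]
The last inequality uses $Q\succeq W^TU^TP^{-1}UW=V^TP^{-1}V$.

The nonzero Hessian eigenvalues are the numbers $p_i+q_l$, and $\log^2(1+p+q)\le2\log^2(1+p)+2q^2$. The integrand in the corollary is therefore at most
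\[
\frac{2(\alpha+2\mu)}{d\,\delta^2}+\frac{2\beta}d .
\]
Integrate \eqref{eq:Psi0dot} and \eqref{eq:lyap}, and use $\Psi_0,\Phi\ge0$. The upper limit of the time average of $\beta$ is at most $2d$, and that of $\alpha+2\mu\le2(2a\alpha+\mu)$ is at most $24ad$. This proves the inequality.

In the example, $a\le\sqrt2$ and $d\Sigma\succeq\Pi_0$, where $\Pi_0$ projects onto the $d/2$ noisier outputs. For an integer $j$, let $E_j$ be the spectral subspace of $G$ for the interval $[j/32,(j+2)/32]$. At most $20$ of these subspaces are nonzero. Each is distributed as the range of a $d\times l$ standard Gaussian matrix $\Xi$, with $l\le d/8+1$.

For $l\le n$, the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ \cite{davidson}. Apply this to $\Xi$ and to $\Pi_0\Xi$. Since $(\sqrt{1/2}-\sqrt{1/8})/(1+\sqrt{1/8})>1/4$, with probability tending to one we have $|\Pi_0u|\ge|u|/4$ for all $u\in E_j$ and all $j$.

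Given $g\in\R$, choose $j$ so that its interval contains $[g-\frac1{64},g+\frac1{64}]$. Write a unit vector as $u=u'+u''$ with $u'\in E_j$ and $u''\perp E_j$. Then $|u''|\le64|(G-g)u|$ and $|u'|\le4(|\Pi_0u|+|u''|)$. Hence $1\le4|\Pi_0u|+320|(G-g)u|$, which gives $\delta\ge1/321$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

We may assume $\kappa_V<\infty$. All estimates are made on $\mathcal R_\gamma$, with constants depending only on the architecture, $V$, $\Sigma_x$ and $\gamma$. Let $p=p_1+\dots+p_m$ and $\varepsilon=p^{-1/2}$. We write $X\otimes I$ for the operator $z\mapsto Xz$.

\medskip\noindent\emph{Step 1: Stiff and soft directions.}
Since $V=W_DB_D$ and $B_D=O(1)$, we have $P\succeq cI$. Hence $A_kA_k^T\preceq CP$ for every $k$. Together with $A_1A_1^T\succeq P/\gamma$ and \eqref{eq:K}, this gives
\begin{equation}\label{eq:KP}
K\asymp P\otimes I,\qquad T\asymp p,\qquad\Tr(\Sigma P)\asymp S=O(1).
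\end{equation}
The larger eigenvalue $\sigma_1^2$ of $\Sigma$ is at least $1/d_y$ and has multiplicity $d_y-m$. The min-max principle therefore gives $p_{m+1}=O(1)$.

In the estimates below, $p$ is larger than a suitable constant. The spectral projection $\Pi$ of $P$ onto its $m$ largest eigenvalues is then smooth. These eigenvalues are $\asymp p$, so $\Tr(\Sigma\Pi)=O(\varepsilon^2)$. It follows that the smaller eigenvalue of $\Sigma$ is $O(\varepsilon^2)$. Its eigenprojection, which also has rank $m$, equals $\Pi+O(\varepsilon)$. Thus $\Sigma=\sigma_1^2(I-\Pi)+O(\varepsilon)$.

By \eqref{eq:KP}, the operator $K$ has $md_x$ \emph{stiff} eigenvalues $\asymp p$, and its remaining \emph{soft} eigenvalues are $\asymp1$. Let $\hat\Pi$ be the projection onto the stiff eigenvectors. From $K^{-1}\preceq CP^{-1}\otimes I$ we get $K^{-1/2}(\Pi\otimes I)=O(\varepsilon)$, and hence $(I-\hat\Pi)(\Pi\otimes I)=O(\varepsilon)$. The two projections have equal rank, so
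\begin{equation}\label{eq:proj}
\hat\Pi=\Pi\otimes I+O(\varepsilon),\qquad N=\sigma_1^2(I-\hat\Pi)+O(\varepsilon).
\end{equation}
In an eigenbasis of $K$, let $\chi^2=\sum_{i\text{ stiff}}\lambda_iN_{ii}\le S$ be the stiff part of the fluctuation.

\medskip\noindent\emph{Step 2: The size of the forces.}
Every second derivative of $\ip\xi F$ is a product of bounded matrices with either $\xi$ or $W_D^T\xi$. Hence $\|H_\xi\|\le C|P^{1/2}\xi|$. In the notation of Proposition~\ref{prop:split}, this gives $\|\nabla^2F_i\|\le C\sqrt{\lambda_i}$, while $|\nabla F_j|=\sqrt{\lambda_j}$. Therefore
\[
|\omega|\le C\sum_{i\ne j}\sqrt{\lambda_i\lambda_j}\,|N_{ij}|,\qquad|\nabla S|\le C\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|N_{ij}| .
\]
Since $N_{ij}^2\le N_{ii}N_{jj}$, every term is at most $S$, and a term with a stiff index is at most $\chi\sqrt S$. A term with two distinct soft indices is $O(\varepsilon)$ by \eqref{eq:proj}. Hence $\omega=O(\chi+\varepsilon)$ and $\nabla S=O(1)$.

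By \eqref{eq:split}, the orthogonal vectors $v$ and $J^T\Lambda$ are both $O(1)$. Thus $\ip\Lambda{K\Lambda}=O(1)$, so $\Lambda=O(1)$ and $\Pi\Lambda=O(\varepsilon)$. Proposition~\ref{prop:split} also gives
\begin{equation}\label{eq:Sdot}
\dot S\le-2|v|^2+2|\omega|^2\le-2|v|^2+C(\chi^2+\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 3: The last layer.}
Write $F=W_D\phi$ with $\phi=B_D\Sigma_x^{1/2}$, and let $\phi'$ be the derivative of $\phi$ along $J^T\zeta$. Then $\rho=\zeta\phi^T\phi+W_D\phi'$, and the $W_D$-component of $H_\rho J^T\zeta$ is $\rho\phi'^T$. By \eqref{eq:flow},
\[
\dot W_DW_D^T=\Lambda\bar V^T-\E[\rho\rho^T]+\E[\rho\,\phi^T\phi\,\zeta^T].
\]
Add the transpose and use \eqref{eq:bilinear}. This gives
\[
\dot P=\Lambda\bar V^T+\bar V\Lambda^T-2\E[\rho\rho^T]+|\phi|^2\,\Sigma .
\]
In an eigenbasis of $K$ we have $\E\rho_i^2=\lambda_iN_{ii}/2$. Hence $2\E|\rho|^2=S$ and $2\E|\hat\Pi\rho|^2=\chi^2$. By \eqref{eq:proj}, $(2\E|\Pi\rho|^2)^{1/2}=\chi+O(\varepsilon)$. Since $\Pi\Lambda$ and $\Sigma\Pi$ are $O(\varepsilon)$, we conclude that
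\begin{equation}\label{eq:pdot}
\dot p=\Tr(\Pi\dot P)=-\chi^2+O(\varepsilon),\qquad\dot P\,\Pi=\Lambda\bar V^T\Pi+O(\chi+\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 4: The first layer.}
By \eqref{eq:K}, $S=\sum_k|\Sigma^{1/2}A_k|^2\,|B_k\Sigma_x^{1/2}|^2$. Hence $\frac14\nabla_{W_1}S=\mathcal HW_1\Sigma_x$, where
\[
\mathcal H=\frac12\sum_{k=2}^D|\Sigma^{1/2}A_k|^2\,(W_{k-1}\cdots W_2)^T(W_{k-1}\cdots W_2).
\]
All terms are $O(1)$ by Step 1. The term $k=2$ is $\frac12|\Sigma^{1/2}A_2|^2I$. Moreover $A_2A_2^T\succeq cI$, because either $A_2=I$, or $V=A_2W_2W_1$ with $W_2W_1=O(1)$. Thus $\mathcal H\asymp I$, and $\hat P:=A_1\mathcal H^{-1}A_1^T\asymp P$.

The $W_1$-component of \eqref{eq:split} gives $A_1^T\Lambda=\mathcal HW_1\Sigma_x^{1/2}+O(|v|+|\omega|)$. Multiply on the left by $\hat P^{-1}A_1\mathcal H^{-1}$, which is $O(1)$. We obtain
\begin{equation}\label{eq:Lambda}
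\Lambda=\hat P^{-1}\bar V+O(|v|+\chi+\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 5: The sharp subspace turns.}
Let $u_i$ be orthonormal eigenvectors of $P$. Put $w_i=(I-\Pi)Gu_i$ for $i\le m$, and $\psi^2=\sum_{i\le m}|w_i|^2=|(I-\Pi)G\Pi|^2$. First-order perturbation theory gives
\[
\frac d{dt}\Tr(G\Pi)=2\sum_{i\le m<j}\frac{(u_j^Tw_i)\,(u_j^T\dot Pu_i)}{p_i-p_j}.
\]
We have $\hat P^{-1}\Pi=O(\varepsilon)$. So \eqref{eq:pdot} and \eqref{eq:Lambda} give $\dot Pu_i=\hat P^{-1}w_i+O(|v|+\chi+\varepsilon)$ for $i\le m$. Also $p/(p_i-p_j)=p/p_i+O(\varepsilon^2)$, with $1\le p/p_i\le C$, and $w_i^T\hat P^{-1}w_i\ge c|w_i|^2$. Using Young's inequality in the second step, we obtain
\begin{equation}\label{eq:turn}
p\,\frac d{dt}\Tr(G\Pi)\ge2c\psi^2-C\psi(|v|+\chi)-C\varepsilon\ge c\psi^2-C(|v|^2+\chi^2+\varepsilon).
\end{equation}
By induction on $j$, $G^j\Pi=\Pi(G\Pi)^j+O(\psi)$ for $j<d_y$. Hence $\Sigma^{1/2}G^j\Pi=O(\psi+\varepsilon)$, and Lemma~\ref{lem:kalman} gives
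\begin{equation}\label{eq:psi}
c/\kappa_V\le\Tr(\Pi\mathcal C)\le C(\psi^2+\varepsilon^2).
\end{equation}

\medskip\noindent\emph{Step 6: A Lyapunov function.}
Let $\Phi=C_1\log p+C_2S/p-\Tr(G\Pi)$. Choose $C_2$ so large that \eqref{eq:Sdot} absorbs the term $|v|^2$ in \eqref{eq:turn}. Then choose $C_1$ so large that \eqref{eq:pdot} absorbs all terms in $\chi^2$. The remaining term $C_2S\dot p/p$ is $O(\varepsilon^2)$. With \eqref{eq:psi} we get
\[
p\,\dot\Phi\le-c\psi^2+C\varepsilon\le-c'/\kappa_V+C'p^{-1/2}.
\]
Hence $\dot\Phi\le-c'/(2p\kappa_V)$ whenever $p\ge p_*:=C\kappa_V^2$.

Finally, $\Phi=C_1\log p+O(1)$. On any time interval where $p\ge p_*$, the function $\Phi$ decreases, so $p$ stays below a constant times its value at the start of the interval. On such an interval $\Phi$ therefore decreases at a rate bounded away from zero, and the interval must be finite. Every later excursion above $p_*$ starts at $p=p_*$, so $p\le Cp_*$ for all large $t$. Since $T\asymp p$, the theorem follows. \qed

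\end{document}
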